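\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\td}{\operatorname{trdeg}}

\title{Invertibility of the Hessian along solution paths in Bayesian hierarchical models \\ \large Finitely many singular points for every data set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian hierarchical models with generalized gamma hyperpriors, a maximum a posteriori (MAP) estimate can be continued from convex to non-convex hyperparameters for as long as the Hessian of the objective stays invertible. Si, Liu, and Strang showed that the Hessian is invertible almost everywhere on a manifold containing the solutions. This leaves its behavior at the solutions undetermined. We prove that, for every forward matrix, every data vector, and every closed-form hyperparameter path that meets the convex regime, only finitely many critical points along the entire path have a singular Hessian. No genericity or rank assumption is needed. For $n$ unknowns and a straight path, the number is at most $2^{2n^2+O(n\log n)}$, and it can reach $2^n-1$. The proof combines the Ax--Schanuel theorem with a maximum principle for complex critical points. If no two scaled columns agree up to sign, then, for almost all data and noise levels, every singular point is a simple fold. Finally, we settle two questions left open by those authors: solution paths do meet singular points with positive probability, and their endpoints do depend on the hyperparameter path.
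\end{abstract}

\section{Background}

A linear inverse problem asks for a signal $x\in\R^n$ given data $b=Ax+\epsilon\in\R^m$. We take the noise $\epsilon$ to be standard Gaussian and write $a_1,\dots,a_n$ for the columns of $A$. Often $m<n$, and the missing information is supplied by a belief that $x$ is nearly sparse.

The hierarchical model of \cite{CS,CPSS} expresses this belief by giving each $x_j$ a centered Gaussian prior whose variance $\theta_j$ has a generalized gamma law. Its MAP estimates minimize the Gibbs energy
\begin{equation}\label{obj}
\G(x,\theta\mid\psi)=\frac12\|b-Ax\|^2+\mathcal P(x,\theta\mid\psi),\qquad
\mathcal P=\sum_{j=1}^n\left[\frac{x_j^2}{2\theta_j}-\eta\log\frac{\theta_j}{\vartheta_j}+\Big(\frac{\theta_j}{\vartheta_j}\Big)^r\right].
\end{equation}
The hyperparameters are $\psi=(r,\eta,\vartheta)$. We always assume that they are admissible: all $\vartheta_j>0$, and either $r>0$ and $\eta>0$, or $r<0$ and $\eta<-3/2$.

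For $r>0$, eliminating $\theta$ turns $\mathcal P$ into a smoothed $\ell_p$ penalty with $p=2r/(1+r)$. In the \emph{convex regime} $r\ge1$, the energy is strictly convex, and its minimizer is its only critical point \cite{CPSS}. Smaller values of $r$ give sparser estimates, but allow several local minimizers.

\section{Introduction}

One way to choose among local minimizers is to start from a convex problem. The hybrid solvers of \cite{CPS} switch from convex to non-convex hyperparameters in one step. Si, Liu, and Strang \cite{SLS} instead move along a path $\psi(t)$ and track the estimate with an ordinary differential equation (ODE). They later extended this idea to posterior samples \cite{LSS}. The ODE determines the motion of the estimate where the Hessian $H$ of $\G$ is invertible.

The main theorem of \cite{SLS} states that $H$ is invertible at almost every point of the $n$-dimensional manifold on which $\theta$ is optimal given $x$. For given data, however, the critical points form a null subset of that manifold. The theorem is therefore compatible with a Hessian that is singular along a whole arc of solutions, and we will see that such arcs exist. The authors also leave open whether a solution path can meet a singular point with positive probability, and whether its endpoint depends on the hyperparameter path.

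Related guarantees in optimization hold for generic problems. Almost every problem in a sufficiently rich family satisfies strong second-order conditions at its minimizers \cite{SR,DIL}. The singularities of generic one-parameter families are classified in \cite{JJT}, and Sard's theorem underlies probability-one homotopy methods \cite{AG}. For least squares with a non-convex penalty, Durand and Nikolova \cite{DN} prove stability of local minimizers when $A$ is injective and $b$ avoids a null set. Yukawa and Amari \cite{YA} study paths of critical points for $\ell_p$ penalties, and show that the global minimizer can jump. Generic results give no information about a specified pair $(A,b)$.

Our main result, Theorem \ref{thm:inv}, holds for \emph{every} $A$ and \emph{every} $b$. Along any closed-form path that meets the convex regime, $H$ is invertible at all but finitely many critical points, counted over all branches and all times. Examples show that the exceptional points cannot be removed, and that neither condition on the path can simply be dropped.

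The proof uses functional transcendence in place of Sard's theorem. It rests on Ax's theorem \cite{Ax}, and it adapts the dimension count that Bays, Kirby, and Wilkie \cite{BKW} used to prove a Schanuel property for generic powers. Ax's theorem has also been used by Am\'endola and Rodriguez \cite{AR} to show that Gaussian mixtures have finitely many modes. In a different non-convex problem, Nakhleh and Nowak \cite{NN} obtain uniqueness for all but finitely many exponents $p$ from a rule of signs. The new step here is to use transcendence to carry a persistent singularity into the convex regime, where it cannot exist.

The paper is organized as follows. Sections \ref{sec:ode} and \ref{sec:hess} set up the ODE and reduce the Hessian. Section \ref{sec:inv} states the main theorem. Section \ref{sec:uniq} deduces a global version of the local uniqueness theorem of \cite{SLS}, and Section \ref{sec:fold} identifies the singular points for typical data. Section \ref{sec:methods} draws consequences for path following, and Section \ref{sec:demo} gives the examples. Longer proofs are in the appendices.

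\section{Theory}

\subsection{ODE System}\label{sec:ode}

We use the coordinates $z=[x;\phi]$ with $\phi=\log\theta$, and abbreviate
\[
\xi_j=\theta_j/\vartheta_j,\qquad w_j=x_j^2/(2\theta_j).
\]
The equation $\nabla_z\G=0$ reads
\begin{equation}\label{crit}
x_j=\theta_j\,a_j^\top(b-Ax),\qquad r\xi_j^r=\eta+w_j,\qquad j=1,\dots,n.
\end{equation}
Given a smooth path $\psi(t)$, $0\le t\le T$, define the \emph{critical set} and the \emph{singular set} by
\[
\mathcal C=\{(t,z):\nabla_z\G(z\mid\psi(t))=0\},\qquad
\mathcal S=\{(t,z)\in\mathcal C:\det H(z\mid\psi(t))=0\},
\]
where $H=\nabla_z^2\G$. The path-following ODE of \cite{SLS} is
\begin{equation}\label{ode}
H(z\mid\psi(t))\,\frac{dz}{dt}=-\partial_t\nabla_z\G(z\mid\psi(t)).
\end{equation}
It says that the gradient is conserved, so a solution that starts in $\mathcal C$ stays there.

\subsection{Simplifying the Hessian}\label{sec:hess}

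Write $D_v$ for the diagonal matrix with diagonal $v$, and interpret operations on vectors entrywise. Then
\begin{equation}\label{hess}
H=\begin{bmatrix} M & -D_{x/\theta}\\ -D_{x/\theta} & D_{w+r^2\xi^r}\end{bmatrix},\qquad M=A^\top A+D_\theta^{-1}\succ0.
\end{equation}
The first equation in \eqref{crit} gives $x=x(\theta)=M^{-1}A^\top b$. Substituting this value defines $w=w(\theta)$. For \emph{every} positive $\theta$ and all real $r,\eta$, define the reduced Hessian
\begin{equation}\label{Q}
Q(\theta,r,\eta)=rD_{w+\eta}+E(\theta),\qquad E(\theta)=D_w-D_{x/\theta}M^{-1}D_{x/\theta}.
\end{equation}
The power $\xi^r$ does not appear in \eqref{Q}. Both $w$ and $E$ are rational functions of $\theta$, with denominators that do not vanish on the positive orthant.

\begin{lemma}\label{lem:Q}
The following hold for all $A$ and $b$.
\begin{enumerate}
\item[(a)] At a critical point, $H$ is congruent to $\operatorname{diag}(M,Q)$.
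\item[(b)] For every positive $\theta$, we have $-D_w\preceq E\preceq D_w$ and $\sum_jw_j\le\|b\|^2/8$. Moreover, $w(s\theta)\to0$ as $s\to\infty$.
\item[(c)] If $r\ge1$ and $\eta>0$, then $Q(\theta,r,\eta)\succ0$ for every positive $\theta$, critical or not.
\end{enumerate}
\end{lemma}

\begin{proof}
At a critical point $r^2\xi^r=r(w+\eta)$, so $Q$ is the Schur complement of $M$ in \eqref{hess}. This gives (a).

Since $0\prec M^{-1}\preceq D_\theta$, we have $0\preceq D_{x/\theta}M^{-1}D_{x/\theta}\preceq2D_w$, which bounds $E$. With $B=AD_\theta^{1/2}$,
\[
D_\theta^{-1/2}x=(I+B^\top B)^{-1}B^\top b.
\]
The matrix acting on $b$ has singular values $\sigma/(1+\sigma^2)$, where $\sigma$ runs over the singular values of $B$. These are at most $1/2$, and they tend to zero when $B$ is replaced by $\sqrt sB$ and $s\to\infty$. This gives (b). Finally, (b) implies $Q\succeq D_{(r-1)w+r\eta}$, which gives (c).
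\end{proof}

By \eqref{crit} and (b), every critical point satisfies $\eta\le r\xi_j^r\le\eta+\|b\|^2/8$. Hence $\mathcal C$ is compact whenever $r>0$ along the path.

\begin{remark}
We do not use the factorization (3.9)--(3.10) in the arXiv version of \cite{SLS}, because the term $\frac12D_\theta^{-1}D_x^2$ in its diagonal factor should carry a minus sign. With that sign the Hessian can be singular even for $n=1$ and $x\ne0$; see Section \ref{sec:demo}. The almost-everywhere theorem stated there remains true: when $\theta$ is optimized given $x$, $\det H$ is an analytic function of $x$ that is positive at $x=0$.
\end{remark}

\subsection{Invertibility of the Hessian}\label{sec:inv}

We begin with fixed hyperparameters. Critical points may be singular, but they never form a continuum.

\begin{lemma}\label{lem:finite}
For every $A$, $b$, and $\psi$, the energy $\G$ has finitely many critical points.
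\end{lemma}

Appendix \ref{app:finite} proves this by applying a maximum principle to the complex solutions of \eqref{crit}.

Next we make precise what a closed-form path is. A function on $[0,T]$ is \emph{elementary} if it is built from $t$ and real constants by finitely many sums, products, exponentials, and logarithms of functions that are positive on $[0,T]$. A path is elementary if each of its components is. Such paths are analytic. They include straight lines, polynomial curves, geometric schedules such as $\eta(t)=\eta_0e^{-ct}$, and schedules involving quotients or powers of positive elementary functions. Each scale $\vartheta_j$ may follow its own schedule.

\begin{theorem}[Invertibility]\label{thm:inv}
Let $A\in\R^{m\times n}$ and $b\in\R^m$ be arbitrary. Suppose that either
\begin{enumerate}
\item[(i)] $\psi$ is elementary, and $r(t)\ge1$ for some $t\in[0,T]$; or
\item[(ii)] $\psi$ is affine in $t$, $r$ is not constant, and $\vartheta(t)=s(t)\vartheta(0)$ for a scalar function $s$.
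\end{enumerate}
Then the singular set $\mathcal S$ is finite. If, in either case, $\psi$ is affine, then
\[
|\mathcal S|\le N(n)=2^{2n^2+O(n\log n)},
\]
where $N(n)$ depends only on $n$.
\end{theorem}

The proof is by contradiction. If $\mathcal S$ is infinite, then Lemma \ref{lem:finite} implies that it contains an arc parameterized by $t$. On that arc, \eqref{crit} expresses each power $\xi_j^r$ as a rational function of $\xi$ and the hyperparameters. Because $r$ varies, Ax's theorem forces every algebraic relation among the $\xi_j$ to follow from multiplicative relations. The relation $\det Q=0$ is algebraic. It therefore holds along an explicit curve of positive variances, which need not be critical but is defined on all of $[0,T]$. In the convex regime this contradicts Lemma \ref{lem:Q}(c). See Appendix \ref{app:inv} for the full proof.

Case (ii) does not involve the convex regime, and it covers negative $r$. Applying it to segments on which only $r$ varies gives the following.

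\begin{corollary}\label{cor:morse}
Fix any $A$, $b$, $\eta$, and $\vartheta$. For all but at most $N(n)$ admissible values of $r$, the Hessian is invertible at every critical point of $\G$.
\end{corollary}

\subsection{Uniqueness of Solutions}\label{sec:uniq}

It is shown in \cite{SLS} that \eqref{ode} has a unique solution for a short time near any point where $H$ is invertible. Theorem \ref{thm:inv} lets us describe all solutions in $\mathcal C$ over the whole path.

\begin{theorem}[Global continuation]\label{thm:uniq}
Let $A$ and $b$ be arbitrary, and let $\psi$ be elementary with $r(0)\ge1$. Let $0=t_0<\dots<t_k=T$ list the two endpoints and the times of the points of $\mathcal S$.
\begin{enumerate}
\item[(a)] Over each interval $(t_{i-1},t_i)$, the set $\mathcal C$ is a disjoint union of finitely many analytic graphs, called branches. Each branch is the unique solution of \eqref{ode} on that interval through any of its points. It has constant Morse index, and it has a limit at both ends.
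\item[(b)] A finite chain of branches joins the MAP estimate at $t=0$ continuously to a critical point at $t=T$. Some branches may have to be traversed backward in $t$.
\item[(c)] After finitely many further subdivisions, the global minimizers over each open subinterval form a fixed collection of branches, on which $H\succ0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:uniq}.

\subsection{Bifurcations}\label{sec:fold}

For typical data, the singular points can be identified. A point of $\mathcal S$ is a \emph{simple fold} if $\ker H$ is spanned by one vector $v$, and
\[
v^\top\partial_t\nabla_z\G\ne0,\qquad \nabla_z^3\G[v,v,v]\ne0.
\]
At a simple fold, $\mathcal C$ is a smooth curve that turns back in $t$, and the Morse index changes by one. In the next theorem only, we allow a general noise variance $1/\kappa$, so that the fidelity term is $\frac\kappa2\|b-Ax\|^2$.

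\begin{theorem}[Folds]\label{thm:fold}
Let $\psi$ be any smooth path with $r>0$. Suppose that at no time do two nonzero columns of $AD_{\vartheta(t)}^{1/2}$ agree up to sign. Then, for almost every $(b,\kappa)\in\R^m\times(0,\infty)$, the set $\mathcal S$ consists of finitely many simple folds. In particular, $H\succ0$ at every local minimizer and at every time.
\end{theorem}

The matrix $A$ may have any rank. This needs some care, because perturbing $b$ moves the gradient only within the row space of $A$. The proof is in Appendix \ref{app:fold}.

\section{Methods}\label{sec:methods}

\subsection{Path Following}

The predictor-corrector scheme of \cite{SLS} solves linear systems in $H$ in both of its steps. Along a path covered by Theorem \ref{thm:inv}, and at all but finitely many times, these systems are nonsingular near every critical point. Newton's method then converges locally at a quadratic rate, whatever the data.

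Theorem \ref{thm:fold} shows what to expect at the remaining times. A tracked minimizer typically does not split in a pitchfork. It merges with a saddle and disappears. Arclength continuation \cite{AG} passes through the fold onto the saddle branch, so a method that must return minimizers has to jump there.

\subsection{Choosing the Path}

Singular points can be avoided by changing the path. In fact, there is so much freedom that continuation from the convex regime does not single out any local minimizer.

\begin{proposition}\label{prop:reach}
Let $\psi_0$ lie in the convex regime. Let $z_*$ be any critical point with $H\succ0$ for hyperparameters $\psi_1$ with $0<r_1<1$. Then there is a path from $\psi_0$ to $\psi_1$, made of two elementary legs, along which the solution of \eqref{ode} starting at the MAP estimate has $H\succ0$ throughout and ends at $z_*$.
\end{proposition}

\begin{proof}
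Take $\theta$ and $w$ from $z_*$, and take $\eta$ from $\psi_1$. For $r_1\le r\le1$, set
\[
\vartheta_j(r)=\theta_j\Big(\frac{r}{\eta+w_j}\Big)^{1/r}.
\]
By \eqref{crit}, $z_*$ is critical for every $(r,\eta,\vartheta(r))$, and $(r_1,\eta,\vartheta(r_1))=\psi_1$. By \eqref{Q},
\[
Q(\theta,r,\eta)=Q(\theta,r_1,\eta)+(r-r_1)D_{w+\eta}\succ0 .
\]
On the first leg, move linearly from $\psi_0$ to $(1,\eta,\vartheta(1))$. This leg stays in the convex regime, so $H\succ0$ and the solution arrives at the unique critical point, which is $z_*$. On the second leg, follow $(r,\eta,\vartheta(r))$ from $r=1$ to $r=r_1$. The solution stays at $z_*$.
\end{proof}

\section{Demonstration}\label{sec:demo}

We give three exact examples, all built from the case $m=n=1$. Write $A=a$ and $\rho=a^2\theta/(1+a^2\theta)$. Then
\[
w=\tfrac12b^2\rho(1-\rho),\qquad Q=r(w+\eta)-w(1-2\rho).
\]
Critical points correspond to the zeros of $g=r(\theta/\vartheta)^r-\eta-w$, and $Q=\theta\,\partial_\theta g$ at each zero. For $r>0$, $g$ is negative for small $\theta$ and positive for large $\theta$.

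\subsection{Singular Points Occur with Positive Probability}

Take $a=1/100$, $\eta=\vartheta=1$, and any $b\in[96,105]$. Let $r$ decrease linearly from $3/2$ to $1/2$. With $c=(b/100)^2\in[0.9216,1.1025]$,
\[
g(\theta,r)=r\theta^r-1-\frac{c\,\theta}{2(1+10^{-4}\theta)^2}.
\]
This increases with $r$ when $\theta\ge1$, and
\[
g(16,\tfrac78)>9.89-1-8.82>0,\qquad g(256,\tfrac78)<112-1-112.1<0.
\]
The unique zero at $r=3/2$ is therefore below $16$. A continuous family of zeros starting there stays below $16$ while $r\ge7/8$, and below $256$ afterward. But for $\theta\le256$,
\[
g(\theta,\tfrac12)\le\tfrac12\sqrt\theta-1-\theta/4<0.
\]
So no continuous solution reaches $r=1/2$. By Theorem \ref{thm:uniq}(a) and the implicit function theorem, the solution of \eqref{ode} runs into a point of $\mathcal S$. If the true signal is $x=10^4$, then $b\in[96,105]$ with probability greater than $0.9999$.

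The same example shows path dependence. For $r$ near $7/8$, $g$ changes sign from negative to positive both below $16$ and above $256$. By Corollary \ref{cor:morse}, we can choose such an $r$ for which both zeros have $Q>0$. Proposition \ref{prop:reach} then gives two paths with the same endpoints, and with $H\succ0$ throughout, that lead to different estimates.

\subsection{Exponentially Many Singular Points}

Take $a=1/2$, $b^2=125/24$, and $(r,\eta,\vartheta)=(1/2,1/12,1)$. At $\theta=1$ we have $\rho=1/5$ and $w=5/12$, so $g=Q=0$. At $\theta=1/4$ we have $g=1/6-125/867>0$, so there is a second critical point in $(0,1/4)$.

Now take $n$ uncoupled copies, with $A=\frac12I$. Choosing one of these two critical points in each coordinate gives at least $2^n-1$ singular critical points. They lie in $\mathcal S$ for every path through these hyperparameters. Thus no bound smaller than $2^n-1$ can replace $N(n)$.

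\subsection{A Singular Arc}

Take $a=1$ and $b=\sqrt2$. For $1/8\le t\le1/4$, let
\[
r=\sqrt{t(1-t)(1-2t)},\qquad \eta=r-t(1-t),\qquad \vartheta=\frac{t}{1-t}.
\]
Here $\eta>0$ because $1-2t>t(1-t)$. At $\theta=\vartheta$ we have $\rho=t$ and $w=t(1-t)$, so $g=Q=0$ for every $t$.

This path is elementary and $r$ varies along it, yet $\mathcal S$ is infinite. Hence the convex point in Theorem \ref{thm:inv}(i) cannot be omitted. The path can also be extended smoothly into the convex regime, so ``elementary'' cannot be replaced by ``smooth.''

\section{Discussion}

For closed-form paths from the convex regime, the Hessian is invertible at all but finitely many critical points, for every inverse problem. Three questions remain.

First, Theorem \ref{thm:inv} applies leg by leg to piecewise paths, but it does not cover a leg on which $r<1$ is constant. Among the paths tested in the arXiv version of \cite{SLS}, this excludes only the second leg of Path 1. For such legs with $r>0$ we have only the generic Theorem \ref{thm:fold}. We also do not know whether Theorem \ref{thm:inv}(i) extends to all analytic paths.

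Next, the largest possible number of singular points on a straight path covered by the theorem lies between $2^n-1$ and $2^{2n^2+O(n\log n)}$. Closing this gap, and counting only the singular points that a tracked minimizer meets, would clarify the cost of path following.

Finally, Proposition \ref{prop:reach} moves the scales $\vartheta_j$ separately. The scalar example shows that a common scale does not restore path independence. It would be useful to know which local minimizers can be reached with a common scale, and which conditions on $A$ and on the signal make the endpoint unique.

\appendix

\section{The Fixed Hyperparameter Case}\label{app:finite}

Here and below, a set is \emph{definable} if it is described by a first-order formula in $+$, $\times$, $<$, $\exp$, and real constants. A definable set has finitely many connected components, each definable, and it is a finite union of analytic cells \cite{Wilkie,DM}. For an elementary path, $\mathcal C$ and $\mathcal S$ are definable.

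We also use two standard facts about complex analytic sets \cite{Chirka}. A compact analytic subset of an open set in $\C^k$ is finite. A non-isolated point of an analytic set is the center of a nonconstant holomorphic disc in that set.

\begin{proof}[Proof of Lemma \ref{lem:finite}]
By convexity we may assume $r<1$. By rescaling $x$, $\theta$, and the columns of $A$, we may assume that all $\vartheta_j=1$. Let $Z$ be the set of $(x,\xi,\mu)\in\C^n\times(\C\setminus\{0\})^{2n}$ that satisfy
\begin{equation}\label{complex}
x_j-\xi_j\,a_j^\top(b-Ax)=0,\qquad x_j^2-2\xi_j(r\mu_j-\eta)=0,
\end{equation}
and $|\mu_j|=|\xi_j|^r$, for all $j$. Each real critical point gives a point of $Z$ with $\mu=\xi^r$.

\emph{Step 1: the $|\xi_j|$ are bounded away from zero on $Z$.} Put $y=b-Ax$. By \eqref{complex},
\begin{equation}\label{resid}
\xi_j\,(a_j^\top y)^2=2(r\mu_j-\eta).
\end{equation}
Fix $\delta>0$ with $\delta\sum_j\|a_j\|^2\le1/2$. Given a point of $Z$, let $I=\{j:|\xi_j|\ge\delta\}$, and let $\Pi$ be the orthogonal projection of $\C^m$ onto the span of the real vectors $a_j$, $j\in I$. Since $r<1$, \eqref{resid} gives
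\[
|a_j^\top y|^2\le2|r|\delta^{r-1}+2|\eta|/\delta\qquad(j\in I).
\]
These inner products determine $\Pi y$ linearly, and there are finitely many sets $I$. So $\|\Pi y\|\le C$ for a constant $C$ that does not depend on the point. Also,
\[
\|y-\Pi y\|=\Big\|(1-\Pi)\Big(b-\sum_{j\notin I}\xi_ja_ja_j^\top y\Big)\Big\|\le\|b\|+\tfrac12\|y\|.
\]
Thus $y$ is bounded on $Z$, and \eqref{resid} gives $|r\mu_j-\eta|\le C'|\xi_j|$. As $|\xi_j|\to0$, the left side tends to $|\eta|>0$ if $r>0$, and to infinity if $r<0$. This proves the claim.

\emph{Step 2: the non-isolated solutions form a closed set.} For $p=(x,\xi,\mu)\in Z$, let $F_p(u,\ell)$ be the left sides of \eqref{complex} evaluated at $(x+u,\xi e^{\ell},\mu e^{r\ell})$. Then $F_p:\C^{2n}\to\C^{2n}$ is entire and vanishes at $0$. Since $r$ is real, each zero of $F_p$ gives a point $p'\in Z$, and $F_{p'}$ is a translate of $F_p$.

Let $Z'$ be the set of $p\in Z$ for which $0$ is a non-isolated zero of $F_p$. If $p\notin Z'$, then $F_p$ has no zero on some small sphere about $0$. The same holds for $F_{p'}$ when $p'\in Z$ is near $p$. The zeros of $F_{p'}$ inside the sphere then form a compact analytic set, which is finite, so $p'\notin Z'$. Hence $Z'$ is closed in $Z$.

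\emph{Step 3: $Z'$ is empty.} Consider
\[
\Lambda=\sum_j\big(|\xi_j|^{-2}-\log|\xi_j|\big).
\]
By Step 1, on a superlevel set of $\Lambda$ in $Z$, all $|\xi_j|$ are bounded above and away from zero. The same is then true of $|\mu_j|$, and $x$ is bounded by \eqref{complex}. So the superlevel sets are compact. If $Z'$ is nonempty, $\Lambda$ therefore attains its maximum over $Z'$ at some point $p$.

Choose a nonconstant holomorphic disc centered at $0$ in the zero set of $F_p$. Every point of this disc is a non-isolated zero, so it gives a point of $Z'$. Along the disc, $\log|\xi_j|$ is harmonic, and the Laplacian of $\Lambda$ is $4\sum_j|(1/\xi_j)'|^2\ge0$. Since $\Lambda$ has an interior maximum, it is constant, and its Laplacian vanishes. Thus $\xi$ is constant on the disc, and so are $\ell$ and $\mu$. By \eqref{complex}, each $x_j^2$ is constant, and hence so is $x$. This contradicts the choice of the disc.

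Every real critical point is therefore isolated. The critical points form a definable set, so there are finitely many.
\end{proof}

\section{Proof of Theorem \ref{thm:inv}}\label{app:inv}

All fields in this section consist of real meromorphic functions on an interval. Restriction to a subinterval is injective, so we identify a function with its restrictions. We use the following case of \cite[Theorem 3]{Ax}.

\begin{theorem}[Ax]\label{thm:ax}
Let $f_1,\dots,f_q$, with $q\ge1$, be real analytic functions on an interval that are linearly independent over $\Q$ modulo constants. Then
\[
\td_\R\R(f_1,\dots,f_q,e^{f_1},\dots,e^{f_q})\ge q+1.
\]
\end{theorem}

First we place the hyperparameters in a field that is as small as Ax's theorem permits.

\begin{lemma}\label{lem:base}
Let $\psi$ be elementary. There is a $\Q$-vector space $V\supseteq\R$ of analytic functions on $[0,T]$, with $k=\dim_\Q(V/\R)$ finite, such that the field $K=\R(t,V,e^V)$ contains all components of $\psi$ and satisfies $\td_\R K\le k+1$. If $\psi$ is affine, we may take $V=\R$.
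\end{lemma}

\begin{proof}
Start with $V=\R$ and $K=\R(t)$, and follow the construction of the components of $\psi$. Sums and products stay in $K$. An exponential or a logarithm involves a pair $f,e^f$ of analytic functions, one of which is already in $K$. If $f\in V$, then both are in $K$. Otherwise, replace $V$ by $V+\Q f$. This raises $k$ by one. The new field is algebraic over $K(f,e^f)$, so the transcendence degree rises by at most one.
\end{proof}

The next lemma replaces functions known only on a subinterval by functions defined along the whole path, while preserving their algebraic relations. Its first two steps adapt the argument of \cite{BKW} to the field $K$.

\begin{lemma}\label{lem:special}
Let $V$ and $K$ be as in Lemma \ref{lem:base}, and suppose that $r$ is not constant. Let $\xi_1,\dots,\xi_n$ be positive analytic functions on an open interval $J\subset[0,T]$, with $\xi_j^r\in K(\xi_1,\dots,\xi_n)$ for every $j$. Fix $t_*\in J$. Then there are $v_1,\dots,v_n\in V$, with $e^{v_j(t_*)}=\xi_j(t_*)$, such that every polynomial over $K$ that vanishes at $(\xi_1,\dots,\xi_n)$ also vanishes at $(e^{v_1},\dots,e^{v_n})$.
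\end{lemma}

\begin{proof}
Let $\ell_j=\log\xi_j$, and let $L$ be the $\Q$-span of the $\ell_j$. Put
\[
d=\dim_\Q\frac{V+L}{V},\qquad c=\dim_\Q\frac{V+L+rL}{V+L}.
\]

\emph{Step 1: $\td_KK(\ell,\xi)\ge d+c$.} The field $K(\ell,\xi)$ contains both $f$ and $e^f$ whenever $f\in V$, $f=\ell_j$, or $f=r\ell_j$. Among these functions $f$, there are $k+d+c$ that are linearly independent over $\Q$ modulo constants. Theorem \ref{thm:ax} gives
\[
\td_\R K(\ell,\xi)\ge k+d+c+1 .
\]
If $k+d+c=0$, the same inequality holds because $t\in K$. Now subtract $\td_\R K\le k+1$.

\emph{Step 2: $\td_KK(\ell)\le c$.} Multiplication by $r$ maps $L$ onto $(V+L+rL)/(V+L)$. Its kernel, $W=\{f\in L:rf\in V+L\}$, thus has codimension $c$ in $L$. Choose a basis $f=(f_1,\dots,f_q)$ of $W$, and complete it to a basis of $L$ with $h=(h_1,\dots,h_c)$. By the definition of $W$,
\[
rf=C_1f+C_2h+u
\]
for rational matrices $C_1,C_2$ and a vector $u\in V^q$. Since $r$ takes infinitely many values, $\det(rI-C_1)$ is a nonzero element of $K$. Solving for $f$ shows that its entries lie in $K(h)$. Hence $K(\ell)=K(h)$, which proves the claim.

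\emph{Step 3: specialization.} Steps 1 and 2 give $\td_KK(\xi)\ge d$. Choose $\lambda_1,\dots,\lambda_d\in L$ that form a basis of $(V+L)/V$. After dividing them by a common integer, we can write
\[
\ell_j=u_j+\sum_{i=1}^d\nu_{ji}\lambda_i,\qquad u_j\in V,\quad\nu_{ji}\in\mathbb Z.
\]
With $\zeta_i=e^{\lambda_i}$, we have $\xi_j=e^{u_j}\prod_i\zeta_i^{\nu_{ji}}$ and $e^{u_j}\in K$. So $K(\xi)\subseteq K(\zeta_1,\dots,\zeta_d)$, and the $\zeta_i$ must be algebraically independent over $K$.

Let $P$ be a polynomial over $K$ with $P(\xi)=0$. Substituting $e^{u_j}\prod_iX_i^{\nu_{ji}}$ for its $j$th variable gives a Laurent polynomial in $X$ over $K$. It vanishes at $X=\zeta$, so it is the zero polynomial. In particular, it vanishes at the constants $X_i=\zeta_i(t_*)$. Thus the functions $v_j=u_j+\sum_i\nu_{ji}\lambda_i(t_*)\in V$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
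If $r$ is constant in case (i), then $\mathcal S$ is empty by Lemma \ref{lem:Q}. So assume that $r$ is not constant, and suppose that $\mathcal S$ is infinite.

By Lemma \ref{lem:finite}, the projection of $\mathcal S$ to the $t$-axis is infinite. By analytic cell decomposition, $\mathcal S$ contains the graph of an analytic function $z(t)$ over an open interval $J$. Along this graph, $\theta=\vartheta\xi$ and
\[
\xi_j^r=\frac{\eta+w_j(\theta)}{r}\in K(\xi),
\]
because $w$ is rational. Thus Lemma \ref{lem:special} applies. Fix $t_*\in J$, and let $v_1,\dots,v_n$ be the functions it provides.

Write $\det Q=\Delta(\theta,r,\eta)/R(\theta)$, where $\Delta$ and $R$ are real polynomials and $R$ has no zero in the positive orthant. By Lemma \ref{lem:Q}(a), the polynomial $\Delta(\vartheta_1X_1,\dots,\vartheta_nX_n,r,\eta)\in K[X]$ vanishes at $X=\xi$. It therefore vanishes at $X=e^v$. Put $\theta_j^\circ=\vartheta_je^{v_j}$. These functions are positive and analytic on all of $[0,T]$, and
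\begin{equation}\label{persist}
\Delta\big(\theta^\circ(t),r(t),\eta(t)\big)=0\qquad\text{for every }t\in[0,T].
\end{equation}

\emph{Case (i).} At a time when $r(t)\ge1$, equation \eqref{persist} contradicts Lemma \ref{lem:Q}(c).

\emph{Case (ii).} Take $V=\R$, so that $\theta^\circ(t)=s(t)\theta(t_*)/s(t_*)$. Extend the affine functions $r,\eta,s$ to the real line. The left side of \eqref{persist} is a polynomial in $t$. Hence $Q(\theta^\circ(t),r(t),\eta(t))$ is singular for every real $t$ with $s(t)>0$.

Let $t$ tend to $+\infty$ or $-\infty$, in a direction in which $s$ does not decrease. Then $|r|\to\infty$, while $w$ and $E$ stay bounded by Lemma \ref{lem:Q}(b). Each $w_j+\eta$ is eventually bounded away from zero:
\begin{enumerate}
\item If $\eta$ is not constant, then $|\eta|\to\infty$.
\item If $\eta$ is constant and $s$ is not, then $w_j+\eta\to\eta\ne0$.
\item If both are constant, then $w_j+\eta$ keeps its value $r(t_*)\xi_j(t_*)^{r(t_*)}\ne0$.
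\end{enumerate}
So $Q=rD_{w+\eta}+E$ is eventually invertible, a contradiction. Thus $\mathcal S$ is finite in both cases.

\emph{The count.} We use Khovanskii's bound \cite{Kh}, in a weakened form of \cite[Corollary 3.3]{GV}. Let $f_1,\dots,f_q$ be analytic on $\R^k$, and suppose that every first partial derivative of $f_i$ is a polynomial of degree at most $\alpha$ in the coordinates and $f_1,\dots,f_i$. Then the common zero set of finitely many polynomials of degree at most $\beta$ in the coordinates and the $f_i$ has at most
\[
2^{q(q-1)/2+1}\big(2k(\alpha+\beta)\big)^{k+q}
\]
connected components.

Let $\psi$ be affine. Use the $k=2n+2$ coordinates $(t,\tau,x,\ell)$ and the $q=2n$ functions $\xi_j=e^{\ell_j}$ and $\mu_j=e^{r(t)\ell_j}$, for which $\alpha=2$. With $\theta_j=\vartheta_j(t)\xi_j$, consider the system
\[
\tau^2=t(T-t),\quad x_j=\theta_ja_j^\top(b-Ax),\quad x_j^2=2\theta_j(r\mu_j-\eta),\quad\det\big(D_{[\theta;\theta]}H\big)=0.
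\]
The entries of $D_{[\theta;\theta]}H$ are polynomials of degree at most $5$, so we may take $\beta=10n$. The solution set maps onto $\mathcal S$, and each fiber has at most two points. It is therefore finite, and its points are its connected components. The bound above gives $|\mathcal S|\le2^{2n^2+O(n\log n)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:uniq}}\label{app:uniq}

\begin{proof}
An admissible path cannot cross $r=0$. So $r>0$ throughout, and $\mathcal C$ is compact.

(a) Over $(t_{i-1},t_i)$, the projection of $\mathcal C$ to $t$ is proper. By the implicit function theorem, it is also a local analytic diffeomorphism. It is therefore a finite covering of an interval, and its sheets are the branches. Each branch solves \eqref{ode}. Conversely, a solution of \eqref{ode} through a point of a branch stays in $\mathcal C$, and so stays on that branch by continuity. The Morse index is constant because no eigenvalue of $H$ vanishes.

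The cluster set of a branch at an endpoint is a nested intersection of nonempty compact connected sets, so it is nonempty and connected. It is also finite, by Lemma \ref{lem:finite}. Hence it is a single point.

(b) We use the classical degree argument for continuation \cite{AG}. Form a finite graph whose vertices are the points of $\mathcal C$ at the times $t_i$ and whose edges are the branches. There is one vertex at $t=0$. Its Hessian is invertible, so it meets exactly one edge.

Consider a vertex at a time $t_i\in(0,T)$, and a closed ball about it in $z$-space that contains no other critical point at that time. The Brouwer degree of $\nabla_z\G$ on this ball is constant for $t$ near $t_i$. For such $t\ne t_i$, all zeros are nondegenerate, so their number has the parity of the degree. The numbers of edges that reach the vertex from the left and from the right therefore have the same parity, and their sum is even.

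In each component of a finite graph, an even number of vertices meet an odd number of edges. The component of the initial vertex must thus contain a vertex at $t=T$.

(c) For $r,\eta>0$, the sublevel sets of $\G$ are compact. So a global minimizer exists and lies in $\mathcal C$. The energy along each branch is analytic and definable. Two such energies over the same interval are thus either identical or equal at only finitely many times. Subdivide at these times. On each resulting interval, the same branches have the least energy throughout. On them, $H$ is positive semidefinite and invertible.
\end{proof}

\section{Proof of Theorem \ref{thm:fold}}\label{app:fold}

\begin{proof}
Extend $\psi$ smoothly to a slightly larger open interval on which the hypotheses still hold. Introduce the scaled residual $y=\kappa(b-Ax)$ as an independent variable, and define
\[
\mathcal N=\{(z,y,t):\nabla_z\mathcal P(z\mid\psi(t))=[A^\top y;0]\},\qquad \Phi(z,y,t,\kappa)=(Ax+y/\kappa,\ \kappa).
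\]
The fiber of $\Phi:\mathcal N\times(0,\infty)\to\R^{m+1}$ over $(b,\kappa)$ is the critical set for those data.

The matrix $\nabla_z^2\mathcal P$ splits into $2\times2$ blocks, one for each pair $(x_j,\phi_j)$. Each block has positive diagonal entries. On $\mathcal N$, block $j$ has determinant $(\eta-r(1-r)\xi_j^r)/\theta_j$. Call the index $j$ \emph{flat} if this vanishes, that is, if $r<1$ and
\[
\xi_j=\xi_*(t):=\Big(\frac{\eta}{r(1-r)}\Big)^{1/r}.
\]
Let $\mathcal N_0\subset\mathcal N$ be the closed subset where at least two indices are flat, and let $\mathcal N_1=\mathcal N\setminus\mathcal N_0$.

\emph{Step 1: almost every fiber misses $\mathcal N_0$.} On $\mathcal N$, we have $x_j=\theta_ja_j^\top y$ and
\begin{equation}\label{gamma}
\tfrac12\vartheta_j(a_j^\top y)^2=r\xi_j^{r-1}-\eta/\xi_j .
\end{equation}
The derivative of the right side with respect to $\xi_j$ vanishes exactly when $j$ is flat. In that case, the right side equals $r\eta/((1-r)\xi_*)>0$. So every flat index satisfies $\sqrt{\vartheta_j}\,a_j^\top y=\pm\gamma(t)$, where $\gamma$ is smooth, positive, and independent of $j$. In particular, $a_j\ne0$.

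If $i\ne j$ are both flat, then $a_i$ and $a_j$ are linearly independent. Otherwise, these two equations would force $\sqrt{\vartheta_i}\,a_i=\pm\sqrt{\vartheta_j}\,a_j$. Hence $(y,t)$ lies in one of finitely many manifolds of dimension $m-1$.

Now fix the set of flat indices. For a flat index, $\xi_j=\xi_*(t)$. For any other index, \eqref{gamma} determines $\xi_j$ locally as a smooth function of $(y,t)$. So $z$ is locally a smooth function of $(y,t)$. It follows that $\mathcal N_0\times(0,\infty)$ is covered by countably many smooth images of $m$-dimensional manifolds. Its image under $\Phi$ is null in $\R^{m+1}$.

\emph{Step 2: two smooth manifolds.} At every point of $\mathcal N_1$, and for every $v=[v_x;v_\phi]$,
\begin{equation}\label{nokernel}
\nabla_z^2\mathcal P\,v=0\ \text{ and }\ Av_x=0\quad\Longrightarrow\quad v=0.
\end{equation}
Indeed, a nonzero null vector of $\nabla_z^2\mathcal P$ is supported on the single flat block $j$. Its $x_j$ entry is nonzero because that block has a positive diagonal. So $Av_x$ is a nonzero multiple of $a_j\ne0$.

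By \eqref{nokernel}, the equations defining $\mathcal N$ have a surjective derivative in $(z,y)$ on $\mathcal N_1$. Thus $X=\mathcal N_1\times(0,\infty)$ is a manifold of dimension $m+2$. Let $Y\subset X$ be the set where
\[
H=\kappa\operatorname{diag}(A^\top A,0)+\nabla_z^2\mathcal P
\]
has a one-dimensional kernel. Near a point of $Y$, the zero eigenvalue continues to a smooth eigenvalue $\lambda$, and $Y=\{\lambda=0\}$. If $v$ is a unit null vector, then $\partial_\kappa\lambda=\|Av_x\|^2$, which is positive by \eqref{nokernel}. So $Y$ is a manifold of dimension $m+1$, with tangent space $\ker d\lambda$.

\emph{Step 3: regular values.} By Step 1 and Sard's theorem, almost every $(b,\kappa)$ has its fiber in $X$ and is a regular value of both $\Phi|_X$ and $\Phi|_Y$. Fix such a pair. The fiber is a smooth curve. Its tangent space $\ker d\Phi$ is given by $\dot\kappa=0$, $\dot y=-\kappa A\dot x$, and
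\[
H\dot z+\dot t\,\partial_t\nabla_z\G=0 .
\]
This space has dimension one, so $[H,\ \partial_t\nabla_z\G]$ has full row rank. At a singular point, $\ker H$ is therefore spanned by one unit vector $v$, with $v^\top\partial_t\nabla_z\G\ne0$. The point lies in $Y$, and the tangent to the fiber has $(\dot z,\dot t)=(v,0)$.

Since $(b,\kappa)$ is a regular value of $\Phi|_Y$ and $\dim Y=m+1$, the map $d\Phi$ is injective on $\ker d\lambda$. So $d\lambda$ does not vanish on the tangent to the fiber. Its value there is $\nabla_z^3\G[v,v,v]$, and the point is a simple fold.

Each such point is a simple zero of $\lambda$ along the fiber, so it is isolated in the compact set $\mathcal S$. Hence $\mathcal S$ is finite. Finally, at a simple fold,
\[
\G(z+sv)-\G(z)=\tfrac16s^3\,\nabla_z^3\G[v,v,v]+O(s^4)
\]
takes both signs near $s=0$. No local minimizer is therefore singular.
\end{proof}

\begin{thebibliography}{99}

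\bibitem{AG} E.~L. Allgower and K.~Georg, \emph{Numerical Continuation Methods: An Introduction}, Springer, 1990.

\bibitem{AR} C.~Am\'endola and J.~I. Rodriguez, \emph{A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite}, arXiv:2608.28558, 2026.

\bibitem{Ax} J.~Ax, \emph{On Schanuel's conjectures}, Ann. of Math. (2), 93 (1971), pp.~252--268.

\bibitem{BKW} M.~Bays, J.~Kirby, and A.~J. Wilkie, \emph{A Schanuel property for exponentially transcendental powers}, Bull. Lond. Math. Soc., 42 (2010); arXiv:0810.4457.

\bibitem{CPS} D.~Calvetti, M.~Pragliola, and E.~Somersalo, \emph{Sparsity promoting hybrid solvers for hierarchical Bayesian inverse problems}, SIAM J. Sci. Comput., 42 (2020); arXiv:2003.06532.

\bibitem{CPSS} D.~Calvetti, M.~Pragliola, E.~Somersalo, and A.~Strang, \emph{Sparse reconstructions from few noisy data: analysis of hierarchical Bayesian models with generalized gamma hyperpriors}, Inverse Problems, 36 (2020), 025010.

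\bibitem{CS} D.~Calvetti and E.~Somersalo, \emph{Hypermodels in the Bayesian imaging framework}, Inverse Problems, 24 (2008), 034013.

\bibitem{Chirka} E.~M. Chirka, \emph{Complex Analytic Sets}, Kluwer, 1989.

\bibitem{DM} L.~van den Dries and C.~Miller, \emph{On the real exponential field with restricted analytic functions}, Israel J. Math., 85 (1994), pp.~19--56.

\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis, \emph{Generic minimizing behavior in semialgebraic optimization}, SIAM J. Optim., 26 (2016), pp.~513--534.

\bibitem{DN} S.~Durand and M.~Nikolova, \emph{Stability of the minimizers of least squares with a non-convex regularization. Part I: Local behavior}, Appl. Math. Optim., 53 (2006), pp.~185--208.

\bibitem{GV} A.~Gabrielov and N.~Vorobjov, \emph{Complexity of computations with Pfaffian and Noetherian functions}, in Normal Forms, Bifurcations and Finiteness Problems in Differential Equations, Kluwer, 2004, pp.~211--250.

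\bibitem{JJT} H.~Th. Jongen, P.~Jonker, and F.~Twilt, \emph{Critical sets in parametric optimization}, Math. Programming, 34 (1986), pp.~333--353.

\bibitem{Kh} A.~G. Khovanskii, \emph{Fewnomials}, American Mathematical Society, 1991.

\bibitem{LSS} Y.~Liu, Z.~Si, and A.~Strang, \emph{Sample continuation in Bayesian hierarchical model via variational inference}, arXiv:2604.15469, 2026.

\bibitem{NN} J.~Nakhleh and R.~D. Nowak, \emph{Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks}, arXiv:2505.21791, 2025.

\bibitem{SLS} Z.~Si, Y.~Liu, and A.~Strang, \emph{Path-following methods for maximum a posteriori estimators in Bayesian hierarchical models: How estimates depend on hyperparameters}, SIAM J. Optim., 34 (2024), pp.~2201--2230. We refer to the version arXiv:2211.07113.

\bibitem{SR} J.~E. Spingarn and R.~T. Rockafellar, \emph{The generic nature of optimality conditions in nonlinear programming}, Math. Oper. Res., 4 (1979), pp.~425--430.

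\bibitem{Wilkie} A.~J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc., 9 (1996), pp.~1051--1094.

\bibitem{YA} M.~Yukawa and S.~Amari, \emph{$\ell_p$-regularized least squares $(0<p<1)$ and critical path}, IEEE Trans. Inform. Theory, 62 (2016); arXiv:1304.6591.

\end{thebibliography}
\end{document}
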